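# Optimal thresholds for competition between social norms in indirect reciprocity

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity sustains cooperation through social norms that determine who deserves help. Norms are usually tested against rare mutants or a short list of competitors, which leaves open how well a norm can do against all possible rivals. Here we answer this question for the giving game in an infinite population, where the followers of a norm share noisy images that equilibrate faster than strategies evolve. If rivals help one another with probability $\kappa$, no norm can be sure to prevail below the frequency $\kappa/(1+\kappa)$. For any benefit $b$ exceeding the cost $c$, we construct an almost fully cooperative norm that attains this threshold, within any prescribed margin, against all rivals that deviate from it. Up to that margin, it spreads among defectors when rare, and no minority can outearn it. The norm uses many images and assesses recipients as well as donors. In contrast, a minority can replace every norm that assesses only donors and has a nondegenerate stable distribution of images. For small errors we determine the critical size of this minority exactly. It tends to $(b-c)/(2b-c)$ as errors vanish. The Staying norm and, for small errors, six of the leading eight can be replaced from any positive frequency.

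## Introduction

People often help strangers who will never be able to return the favor. Indirect reciprocity explains such help through reputation: an act is observed, the actor's image changes, and third parties respond to the image<sup>1–4</sup>. The outcome depends on the social norm, which says how to act and how to assess the actions of others.

Which norm best promotes cooperation? The usual test asks whether a norm resists a vanishingly rare mutant. This test produced the leading eight<sup>5,6</sup>. It has since been applied to three-valued images<sup>7</sup>, to stochastic norms that also assess recipients<sup>8</sup>, to arbitrary error rates<sup>9</sup>, and to other games<sup>10</sup>. It does not say how a norm becomes established, or how large a challenge it can survive.

Sasaki, Okada and Nakai<sup>11</sup> compared norms by their basins of attraction. Building on earlier simulations<sup>12</sup>, they studied Staying, under which the observer abstains from assessment whenever the recipient is bad. Staying spreads among defectors from a frequency of the order of the assessment error, whereas the familiar second-order norms need a frequency of at least $c/b$.

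Defectors are not the only competitors. A rival group may keep its own records, follow its own norm, and favor its own members. Contests between particular norms have been analyzed<sup>13,14</sup>, and Stern-judging was found to be the strongest of the common ones when each group shares its opinions<sup>14</sup>. Other work tests stability against a mutant group in a group-structured population<sup>15</sup>, or against coordination within a matched pair<sup>16</sup>. To our knowledge, the best that a norm can guarantee against arbitrary rivals of positive frequency has not been determined.

We determine it in the setting of ref. 11, with an infinite population, shared images, and fast image updating. Conditional assessment enters on both sides of the problem. A rival observer who abstains on almost every occasion can still tell members from outsiders, at almost no cost to the members. This produces a secret handshake in the sense of Robson<sup>17</sup> out of ordinary acts of giving, and it limits what any norm can achieve. Conversely, a norm that preserves the images of compliant players *on average* comes arbitrarily close to that limit.

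## Results

A donor may pay a cost $c>0$ to give a recipient a benefit $b>c$. Intended help fails with probability $e_1\in[0,1)$, and an observer misperceives the resulting action with probability $e_2\in(0,1/2)$. Help is therefore seen with probability $p$ when intended and $q$ when not, where

$$p=(1-e_1)(1-e_2)+e_1e_2,\qquad q=e_2,\qquad \lambda=p-q>0. \tag{1}$$

Below, "help" means intended help, and payoffs are divided by $1-e_1$.

A *social norm* consists of a finite set of images, an action rule, and an assessment rule. The action rule gives the probability $\alpha(s,t)$ that a donor with image $s$ helps a recipient with image $t$. The assessment rule assigns new images to the two players, possibly at random, given $s$, $t$ and the perceived action. The norm is *donor-only* if the recipient's image never changes. Staying and the leading eight are donor-only.

*Residents*, of frequency $z$, follow the norm, and their observer keeps a public image of everyone. The other players, of frequency $y=1-z>0$, are *rivals*. Rivals may be any finite mixture of strategies with finite memories. They may read the public images, employ their own observers, and even recognize one another by tags. The rivals that we construct in the negative results use no tags.

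We evaluate the mean payoffs $P_Z$ of residents and $P_R$ of rivals at stationary states of the images and records. The replicator dynamics give $\dot z=zy(P_Z-P_R)$. We write $\kappa$ for the probability that a random rival helps a random rival. For a deterministic action rule, $v$ is the probability that a rival donor violates it. The *barrier* of a norm is the supremum of those $y_0$ for which $P_R\le P_Z$ in every stationary state with any rivals of frequency $y<y_0$. This is a uniform invasion barrier<sup>18</sup>.

We first describe a norm that we call Ladder. Its images are rungs, of which a small fraction at the bottom are *low*, a small fraction at the top are *high*, and the rest are *active*. Active donors should help everyone who is not low. Low and high donors should help nobody. A compliant donor is as likely to climb as to descend, while a violator tends to descend. A recipient also tends to descend on being helped by a low or high donor. Graded scores<sup>2</sup> and the assessment of recipients<sup>8</sup> are known devices, and exempting the top resembles the behavior of rich agents in token economies<sup>19</sup>. The transition probabilities are given in Methods.

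**Theorem 1.** *For any $b>c>0$, any error rates as above, and any $\varepsilon\in(0,1)$, there are a Ladder norm and a constant $\delta>0$ with the following properties. A population of residents helps with probability at least $1-\varepsilon$. In every stationary state with any rivals,*

$$P_Z-P_R\ge\delta v, \tag{2}$$

*provided that either*

*(i) $z\ge\kappa y+\varepsilon$, or*

*(ii) $z\ge\varepsilon$ and a rival is no more likely to help a rival than to help a resident.*

By (ii), Ladder takes over any mixture of unconditional cooperators and defectors from every initial frequency $z\ge\varepsilon$. By (i), once $z\ge(1+\varepsilon)/2$, the frequency of Ladder never falls, whatever rivals are present, and it rises as long as they violate the action rule. The threshold in (i) is $z=\kappa/(1+\kappa)$, up to $\varepsilon$. No norm can improve on it at any value of $\kappa$.

**Theorem 2.** *For every $\kappa_0\in[0,1]$ and $\varepsilon>0$, there is a donor-only rival norm with the following property. Against every resident norm and in every stationary state, $|\kappa-\kappa_0|\le\varepsilon$, and $P_R>P_Z$ whenever $z\le\kappa y-\varepsilon$.*

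In particular, the supremum of the barriers of all norms is exactly $1/2$.

We next turn to donor-only norms. Let $I(s,t)$ be the long-run payoff that a donor gains through his or her image by helping rather than refusing (see Methods). Stability against a single mutant requires $I>c$ where help is prescribed and $I<c$ where refusal is prescribed<sup>9</sup>. Against rival norms, the relevant conditions are

$$I(s,t)\ge c+b\,\frac yz\qquad\text{whenever }\alpha(s,t)>0, \tag{3}$$

$$I(s,t)\le-(b-c)\qquad\text{whenever }\alpha(s,t)<1. \tag{4}$$

Condition (3) deters spite, since refusing a resident also lowers the residents' payoff. Condition (4) deters favoritism, since help between rivals earns their group $b-c$. Note that (4) does not reduce to the single-mutant condition as $y\to0$.

Call a stationary image distribution $\mu$ of the resident population *regular* if it is linearly stable and an individual's image forms a Markov chain with one recurrent class. We say that the norm is *overthrown from $y_0$* if a single rival norm, which reads the public images and keeps its own records, achieves the following at every $y\in[y_0,1)$. The public images, started from $\mu$, remain in a small neighborhood of $\mu$. This neighborhood contains a stationary state, and at all stationary states in it, $P_R-P_Z$ exceeds a positive constant independent of $y$. The rival then goes to fixation, and the barrier is at most $y_0$.

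**Theorem 3.** *Let a donor-only norm have a regular state $\mu$, and let $0<y_0<1$. If (3) or (4), computed at $\mu$ with $y=y_0$, fails for some images in the support of $\mu$, then the norm is overthrown from $y_0$. Conversely, in any stationary state at which (3) and (4) hold strictly, $P_R<P_Z$ unless $v=0$.*

Thus an observer may not ignore help that the norm forbids. Staying has $I=0$ toward bad recipients, so it is overthrown from every positive frequency. For small errors the same is true of six of the leading eight. Only Consistent-standing (L2) and Stern-judging (L6) then have a positive barrier (Text S1). These two were also singled out in ref. 10, by testing rare mutants in other games.

More elaborate assessment of donors cannot close the gap to $1/2$. Define $y^*<1/2$ by

$$\frac{y^*}{1-y^*}=\max\Big\{0,\;1-\frac qp-\frac cb\Big\}. \tag{5}$$

**Theorem 4.** *Consider donor-only norms that have a regular state.*

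*(a) Every such norm is overthrown from every $y_0>y^*$.*

*(b) If $q/p<c/b<1-q/p$, then for every $\varepsilon>0$ some such norm has a barrier of at least $y^*-\varepsilon$ and helps with probability at least $1-\varepsilon$.*

*(c) If $c/b<q/p$, the probability of help is bounded away from 1 over all such norms with a positive barrier.*

As errors vanish, $y^*$ tends to $(b-c)/(2b-c)$, and so does the barrier of Stern-judging. Stern-judging, however, is hard to establish among defectors. In Text S1 we show that three images suffice to combine the threshold of Staying with the same limiting barrier, if states in which nobody is good are disregarded. Table 1 compares the norms.

## Discussion

Conditional assessment was proposed as a way to get cooperation started<sup>11</sup>. Our results separate two parts of that proposal. Preserving the image of a donor who rightly refuses a bad recipient keeps defectors from becoming good for free, and this is why Staying can emerge. Preserving the image of a donor who wrongly helps a bad recipient leaves a class of interactions unwatched, and a rival group can collect the surplus in it. Ladder keeps the first feature on average and removes the second. Theorem 1 shows that emergence, efficiency and resistance to rivals need not be traded against one another.

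The results also identify a reason to assess recipients. A donor with the worst image has little left to lose, so the incentive that a norm can offer this donor is limited. That limit gives equation (5). Ladder asks no help of such donors. If they help anyway, it charges the recipient about $b$ in image value, which leaves the recipient nearly indifferent. The act is then useless both as a favor and as an attack.

The theorems rely on shared images and on the separation of time scales. Ladder depends on the payoffs and error rates, has many rungs, and may equilibrate slowly. The rivals of Theorem 3 also rely on long lifetimes, and their advantage can be small. Rivals who never violate the action rule are neutral, and we do not address their drift in finite populations. The optimal thresholds under private opinions or short lifetimes are outside the present analysis.

## Methods

**Indirect reciprocity in the giving game.** Each individual is a donor at rate 1 and a recipient at rate 1, with partners drawn at random. Errors are independent of one another and of the past. The distributions of images and records within the strategies obey polynomial differential equations on a product of simplices. A stationary state is a rest point of these equations. By Brouwer's theorem, every nonempty compact convex forward-invariant set contains one.

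Let $H_{ST}$ be the probability that a random member of group $S$ helps a random member of group $T$, for $S,T\in\{Z,R\}$. Thus $H_{RR}=\kappa$. Counting benefits and costs gives

$$P_Z-P_R=(b-c)(zH_{ZZ}-y\kappa)+(by+cz)H_{RZ}-(bz+cy)H_{ZR}. \tag{6}$$

The case $z=1/2$ appears in ref. 14.

**The value of an image.** Fix a stationary state. Let $\mu_Z$ and $\mu_R$ be the distributions of public images in the two groups, and let $m=z\mu_Z+y\mu_R$. Consider an individual whose partners' images are drawn from $m$, and suppose that every donor follows $\alpha$. This individual's image is a Markov chain with a generator $Q_m$, and the payoff rate at image $s$ is

$$u(s)=\sum_t m(t)\,[\,b\,\alpha(t,s)-c\,\alpha(s,t)\,].$$

As in refs 9 and 20, we value images by a function $V$ satisfying

$$u+Q_mV=\rho \tag{7}$$

for a constant $\rho$. If the chain has one recurrent class, $V$ exists, is unique up to an additive constant, and can be chosen continuous in $m$ nearby. Let $I(s,t)$ and $J(s,t)$ be the changes in the expected values of the donor's and the recipient's new images, respectively, when the donor helps instead of refusing. Donor-only norms have $J=0$.

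When a random rival donor meets a random recipient from group $S$, put

$$w_S(s,t)=\Pr(\text{images }s,t\text{ and help})-\alpha(s,t)\Pr(\text{images }s,t).$$

The mean of $V$ in each group is constant in time. With sums taken over $(s,t)$, this says

$$0=\mu_Z\cdot Q_mV+y\sum w_ZJ,\qquad 0=\mu_R\cdot Q_mV+\sum(zw_Z+yw_R)I+y\sum w_RJ.$$

The payoffs are

$$P_Z=\mu_Z\cdot u+yb\sum w_Z,\qquad P_R=\mu_R\cdot u-c\sum(zw_Z+yw_R)+yb\sum w_R.$$

Adding each stationarity equation to the corresponding payoff and using (7), we obtain

$$P_R-P_Z=\sum w_Z\,[\,z(I-c)-y(b+J)\,]+y\sum w_R\,[\,(I-c)+(b+J)\,]. \tag{8}$$

This is a two-group version of the performance difference formula for Markov decision processes<sup>21</sup>. If $\alpha$ is deterministic, then $w_S\le0$ where $\alpha=1$, $w_S\ge0$ where $\alpha=0$, and $v=\sum(z|w_Z|+y|w_R|)$.

**Ladder norm.** Fix an integer $k\ge4$, and put $n=k^2$, $\theta=1/k$ and $A=\min\{c,b-c\}/2$. The images are $1,\dots,n$. Rungs $s\le k$ are low, rungs $s>n-k$ are high, and the rest are active. Low and high rungs are called inactive. We set $\alpha(s,t)=1$ if $s$ is active and $t$ is not low, and $\alpha(s,t)=0$ otherwise.

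Let $u^0$ equal $0$, $b-c$ and $b$ on low, active and high rungs, respectively. Its average over the rungs is $\rho^0=(b-c)(1-\theta)+c\theta$. Define

$$F^0_s=\sum_{j\le s}\big(\rho^0-u^0(j)\big),\qquad C_s=\frac{b}{\lambda F^0_s}\quad(1\le s<n),\qquad C_0=C_n=0. \tag{9}$$

The sequence $F^0$ vanishes at $0$ and $n$ and is linear on $[0,k]$, $[k,n-k]$ and $[n-k,n]$. Its outer slopes have absolute values $\rho^0\ge A$ and $b-\rho^0\ge A$. Hence $F^0_s\ge A$ for $1\le s<n$, $F^0_s\ge kA$ on active rungs, and $C_s\le b/(\lambda A)$.

Let $\pi$ be the probability that a compliant donor is seen to comply. It equals $p$ if help is prescribed and $1-q$ otherwise. In either case a violator is seen to comply with probability $\pi-\lambda$. A donor seen to comply climbs one rung with probability $a/\pi$. A donor seen to violate descends one rung with probability $a/(1-\pi)$. Moves off the ladder are cancelled.

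The recipient is assessed only when the donor is inactive. Let $\sigma=1$ if help is seen and $\sigma=0$ otherwise. Let $\chi_1=\chi_n=1$, and $\chi_t=1/2$ for all other $t$. A recipient on rung $t$ moves one rung up or down with the respective probabilities

$$aC_t\,[\,1-\chi_t(\sigma-q)\,],\qquad aC_{t-1}\,[\,1+\chi_t(\sigma-q)\,]. \tag{10}$$

In all other cases images are preserved. The constant $a>0$ is small enough for these rules to define probabilities.

Let $\varphi$ be the inactive fraction of the population. Under $Q_m$, the step between $s$ and $s+1$ is taken at rate $a(1+\varphi C_s)$ in each direction. A population of residents is therefore uniformly distributed over the rungs, and it helps with probability $(1-2\theta)(1-\theta)$. This exceeds $1-\varepsilon$ for large $k$. For any $m$, equation (7) is solved by taking $\rho$ to be the average of $u$ over the rungs and

$$V(s+1)-V(s)=\frac{F_s}{a(1+\varphi C_s)},\qquad F_s=\sum_{j\le s}\big(\rho-u(j)\big). \tag{11}$$

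We prove (2) separately for small and large $\varphi$. Both (i) and (ii) imply $z\ge\varepsilon$.

**Proof of Theorem 1 when few are inactive.** The function $u$ is constant on each of the three zones, and $|u-u^0|\le b\varphi$. The outer slopes of $F$ and $F^0$ therefore differ by at most $2b\varphi$. Linear interpolation gives $|F_s-F^0_s|\le(2b\varphi/A)F^0_s$ for all $s$. Thus there is $\varphi_0>0$, independent of $k$, such that for $\varphi\le\varphi_0$ all the ratios

$$r_s=\frac{F_s}{F^0_s(1+\varphi C_s)},\qquad 1\le s<n,$$

lie within $c\varepsilon/(2b)<1/2$ of 1. In particular, $V$ is increasing.

Suppose the donor is inactive. Then $I\le0$. Helping raises the mean of $\sigma$ by $\lambda$, so (9)–(11) give $J=-b\chi_t(r_t+r_{t-1})$, where $r_0=r_n=0$. Hence $|b+J|\le c\varepsilon/2$, and both brackets in (8) are at most $-c\varepsilon/2$.

Suppose the donor is active. Then $J=0$ and

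$$I=\pm\lambda\left[\frac{r_sF^0_s}{\pi}+\frac{r_{s-1}F^0_{s-1}}{1-\pi}\right],$$

with the plus sign if help is prescribed. So $|I|\ge\lambda kA/2$, which exceeds $c+2b/\varepsilon$ for large $k$. Both brackets in (8) are then at least $b$ if help is prescribed, and at most $-b$ otherwise.

Every term in (8) is thus nonpositive, and $P_Z-P_R\ge(c\varepsilon/2)v$.

**Proof of Theorem 1 when many are inactive.** Now let $\varphi>\varphi_0$. The constants in $O(\theta)$ will depend only on $b$, $c$, $\varepsilon$ and the error rates. Let $f_S$ be the low fraction of group $S$, and let $g_S=1-f_S$. Let $x$ be the probability that a random rival donor, on meeting a random resident, is inactive and helps.

Within each group, the flows between rungs $s$ and $s+1$ balance:

$$(1+\varphi C_s)\,[\,\mu_S(s)-\mu_S(s+1)\,]=\lambda D_s+\lambda C_s(\chi_sX_s+\chi_{s+1}X_{s+1}). \tag{12}$$

Here all rates are per member of $S$. The quantity $X_t$ is the rate of help received on rung $t$ from inactive donors. The quantity $D_s$ is the rate of violations committed on rung $s$, each weighted by $1/\pi$, plus that on rung $s+1$, each weighted by $1/(1-\pi)$.

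The right side of (12) is nonnegative, so $\mu_S$ is nonincreasing. Hence at most a fraction $\theta$ of each group is high, and $\mu_S(k+1)\le\theta$. Summing (12) over active rungs shows that rivals commit violations on these rungs at a total rate of at most $(1+b/(\lambda A))\theta/\lambda=O(\theta)$. Since $z\ge\varepsilon$, it follows that

$$H_{ZZ}\ge g_Z^2-\theta,\qquad H_{ZR}\le g_Zg_R,\qquad H_{RZ}\ge g_Zg_R+x-O(\theta),\qquad x\le f_R+\theta. \tag{13}$$

We next bound how far rivals can push residents down. For residents, $D_s=0$ and $\sum_tX_t=yx$. Multiply (12) by $F^0_s$, use $1+\varphi C_s\ge1$, and sum over $1\le s<n$. Summation by parts gives

$$\rho^0-\mu_Z\cdot u^0=\sum_{s=1}^{n-1}F^0_s\,[\,\mu_Z(s)-\mu_Z(s+1)\,]\le byx.$$

Because $\mu_Z\cdot u^0\le(b-c)g_Z+c\theta$, we obtain

$$(b-c)f_Z\le byx+O(\theta). \tag{14}$$

Under (i), equations (6) and (13) give

$$P_Z-P_R\ge(b-c)\,[\,zg_Z^2-y\kappa+(y-z)g_Zg_R\,]+(by+cz)x-O(\theta).$$

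The bracket equals $y(1-\kappa)+(z-y)g_Zf_R-(y+zg_Z)f_Z$, which is at least $(z-\kappa y)g_Zf_R-f_Z$. By (14),

$$P_Z-P_R\ge(b-c)\,\varepsilon\,g_Zf_R+c\varepsilon x-O(\theta).$$

Under (ii), we use $\kappa\le H_{RZ}$ in (6) and then apply (13):

$$P_Z-P_R\ge(b-c)\,zg_Z(f_R-f_Z)+cx-O(\theta).$$

From (14) and $x\le f_R+\theta$, we have $(b-c)f_Z\le(b-c)yf_R+cyx+O(\theta)$. Hence

$$P_Z-P_R\ge(b-c)\,z^2g_Zf_R+c(1-zy)x-O(\theta).$$

In both cases $P_Z-P_R\ge A\varepsilon^2(g_Zf_R+x)-O(\theta)$. Finally, by (14),

$$\varphi_0<\varphi\le f_Z+f_R+\theta\le g_Zf_R+2f_Z+\theta\le\frac{2b}{b-c}\,(g_Zf_R+x)+O(\theta).$$

Since $\varphi_0$ does not depend on $k$, the difference $P_Z-P_R$ exceeds a positive constant when $k$ is large. As $v\le1$, this completes the proof. ∎

**Evolutionary dynamics under Ladder.** Under (i) or (ii) we have $\dot z\ge\delta zyv$, whichever stationary state is selected. Condition (i) holds for all rivals when $z\ge(1+\varepsilon)/2$. Mixtures of cooperators and defectors satisfy $\kappa=H_{RZ}$, so (ii) holds for them when $z\ge\varepsilon$. For a fixed Ladder, all rates between adjacent rungs are bounded above and away from zero. Every strategy therefore occupies every rung with probability bounded away from zero. So $v$ is bounded away from zero for these mixtures, and $z\to1$.

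**Recognition by conditional assessment.** Fix $\eta\in(0,1)$. A rival observer keeps, for every individual, a *cue* and a *counter* in $\{1,\dots,2M\}$. After each of the individual's turns as donor, a new cue is drawn. It is "help" or "refuse" with probability $\eta/2$ each, and blank otherwise. Rivals obey nonblank cues. Residents do not use this record.

When the cue is blank, the observer abstains and the counter is preserved. Otherwise, the counter rises by one with probability $1-\lambda$ if the perceived action matches the cue, and falls by one if it does not. Moves beyond the ends are cancelled. This counter is a variant of the finite-memory test of Hellman and Cover<sup>22</sup>. An individual is *recognized* if the counter exceeds $M$.

A cue has no effect between being drawn and being used. In a stationary state it is therefore independent of its holder's counter and public image. Given a nonblank cue and any counter value, a match has probability $1/2$ for a resident and $(1+\lambda)/2$ for a rival. The stationary counter distributions are thus geometric, with ratios $1-\lambda$ and $1+\lambda$. Choose $M$ with $(1+\lambda)^{-M}\le\eta$. Then rivals are recognized with probability at least $1-\eta$, and residents with probability at most $\eta$. This holds for every resident norm, at every frequency, and whatever the rivals do on blank cues.

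**Proof of Theorem 2.** On a blank cue, let a rival help recognized recipients with probability $\kappa_0$ and refuse all others. Then $|\kappa-\kappa_0|\le2\eta$ and $H_{RZ}\le2\eta$. By (6),

$$P_Z-P_R\le(b-c)(z-\kappa y)+2b\eta.$$

It suffices to take $\eta<(b-c)\varepsilon/(2b)$. ∎

**Proof of Theorem 3.** The inequalities in (3) and (4) are incompatible, so the two conditions force $\alpha$ to be deterministic. If they hold strictly, both brackets in (8) are positive where $\alpha=1$ and negative where $\alpha=0$. This proves the converse statement.

Now suppose that one condition fails at $(s,t)$, with $\mu(s)\mu(t)>0$. Let the rivals use the recognition scheme. On blank cues they follow $\alpha$, with one exception at $(s,t)$. If (3) fails, they lower the probability of helping unrecognized recipients by $\tau>0$. If instead (4) fails, they raise the probability of helping recognized recipients by $\tau$.

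Put $\Delta=\mu_R-\mu_Z$. The public images obey

$$\dot m=mQ_m+O(\tau+\eta),\qquad\dot\Delta=\Delta Q_m+O(\tau+\eta),$$

uniformly in $y$ and $M$. By regularity, $(\mu,0)$ is linearly stable for the unperturbed system, which does not involve $y$. There are therefore arbitrarily small ellipsoids around this point on whose boundaries the unperturbed field points strictly inward. Choose one on which the failed inequality still fails by a fixed margin at $y_0$, and on which $\mu_Z$ and $\mu_R$ are at least $\mu/2$ at $s$ and $t$. For small $\tau$ and $\eta$, this ellipsoid is forward invariant. The joint states of images and records whose marginals lie in it form a nonempty compact convex forward-invariant set, which contains a stationary state.

At any such stationary state, (8) gives, in the two cases respectively,

$$P_R-P_Z=\tau\,\mu_R(s)\mu_Z(t)\,[\,yb-z(I(s,t)-c)\,]+O(\eta),$$

$$P_R-P_Z=\tau\,\mu_R(s)\mu_R(t)\,y\,[\,I(s,t)+b-c\,]+O(\eta).$$

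For fixed $I$, the first bracket is affine in $y$, is positive by a fixed margin at $y_0$, and equals $b$ at $y=1$. The second bracket is positive by a fixed margin. In each case the main term is at least a positive multiple of $\tau$, uniformly for $y\ge y_0$. Taking $\eta$ sufficiently small relative to $\tau$ completes the proof. ∎

**Proof of Theorem 4(a) and (c).** We examine the worst and the best image, as is customary for continuation values under imperfect monitoring<sup>23</sup>. Suppose that (3) and (4) hold on the support of $\mu$ for some $y>0$. Then $\alpha$ is deterministic there. Both perceived actions always have positive probability, so both lead to images in the support. Also, $\rho=\mu\cdot u=(b-c)H$, where $H\le1$ is the probability of help.

For a meeting $(s,t)$, let $V_+$ and $V_-$ be the expected changes in the donor's value when help and refusal are seen. Then $I=\lambda(V_+-V_-)$. The expected change for a compliant donor is

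$$V_-+\frac p\lambda I=V_+-\frac{1-p}\lambda I\quad\text{if }\alpha=1,\qquad V_+-\frac{1-q}\lambda I=V_-+\frac q\lambda I\quad\text{if }\alpha=0. \tag{15}$$

Let $s$ minimize $V$ on the support, so that $V_\pm\ge0$. Apply (7) at $s$, discard the benefits received, and use (3), (4) and the left sides in (15):

$$b-c\ \ge\ \rho\ \ge\ \min\Big\{\frac p\lambda\Big(c+b\,\frac yz\Big)-c,\ \ \frac{1-q}\lambda\,(b-c)\Big\}.$$

The second entry exceeds $b-c$, so the first is at most $b-c$. That is, $y/z\le\lambda/p-c/b$. Hence (3) or (4) fails at every $y_0>y^*$, and Theorem 3 gives (a).

If the barrier is positive, then (3) and (4) hold for some $y>0$, by Theorem 3. Let $s$ maximize $V$ on the support, so that $V_\pm\le0$. The benefits received are at most $b$, and the right sides in (15) give

$$(b-c)H\le b-\min\Big\{c+\frac{(1-p)c}\lambda,\ \ \frac{q(b-c)}\lambda\Big\}.$$

Both entries exceed $c$ when $c/b<q/p$. This proves (c). ∎

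Part (b) is proved in Text S1.

## Tables

**Table 1. Emergence and resistance to rivals.**

| Norm | Frequency needed to spread among defectors | Barrier against all rivals |
|---|---|---|
| Simple-standing | 0.69 | 0 |
| Staying | 0.021 | 0 |
| Stern-judging | 0.69 | 0.233 |
| Three-image norm of Text S1 | at most 0.021 | at least 0.209 |
| Supremum over donor-only norms with a regular state | – | 0.244 |
| Ladder, as $k\to\infty$ | 0 | 0.5 |

The parameters are those of ref. 11: $b=1.5$, $c=1$, $e_1=e_2=0.01$. The first three thresholds against defectors are computed from equations (1) and (2) of that paper. The threshold of Staying and both entries for the three-image norm refer to stationary states in which somebody is good.

## Supporting Information

### Text S1: Donor-only norms

**Proof of Theorem 4(b).** We use the rungs of Ladder and never assess recipients. Help is now prescribed exactly when the donor is not high and the recipient is not low. The donor moves as before, with $a$ replaced by $a\ell(t)$. Here $\ell(t)=b/(\lambda c)>1$ if the recipient is low, $\ell(t)=1$ otherwise, and $a$ is again small. Let $\bar\ell$ be the mean of $\ell$ under $m$.

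A compliant player takes each step at rate $a\bar\ell$ in both directions. Residents are therefore uniformly distributed in every stationary state. The resident population has a regular state and helps with probability $(1-\theta)^2$. With $F_s$ defined as in (11), we have $V(s+1)-V(s)=F_s/(a\bar\ell)$ and

$$I(s,t)=\pm\frac{\lambda\,\ell(t)}{\bar\ell}\left[\frac{F_s}{\pi}+\frac{F_{s-1}}{1-\pi}\right], \tag{S1}$$

with the plus sign where help is prescribed.

Let $\varphi$ be the fraction of the population that is low or high. As $\varphi\to0$ and $k\to\infty$, we have $\bar\ell\to1$ and $\rho\to b-c$, while $u$ tends to $-c$, $b-c$ and $b$ on the three zones. Thus $F_s=s(b+o(1))$ for $s\le k$, $F_s=(n-s)(c+o(1))$ for $s\ge n-k$, and $F$ is linear in between. In particular, $F_s\ge b-o(1)$ for $1\le s\le n-k$, and $F_s\ge c-o(1)$ for $1\le s<n$. Up to $o(1)$, equation (S1) now gives:

- $I\ge\lambda b/p$ where help is prescribed;
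- $I\le-b$ where the recipient is low;
- $I\le-\lambda c/q$ where the donor is high and the recipient is not low.

The assumption $c/b>q/p$ is equivalent to $\lambda c/q>b-c$. So there is $\varphi_0>0$ such that, for all large $k$, conditions (3) and (4) hold strictly whenever $\varphi\le\varphi_0$ and $y\le y^*-\varepsilon$. Theorem 3 covers these states.

Suppose $\varphi>\varphi_0$. Balancing flows as in (12) shows that $\bar\ell\,[\mu_R(s)-\mu_R(s+1)]$ is at least $\lambda$ times the rivals' rate of violations on rung $s$. As before, at most a fraction $\theta$ of rivals is high, and violations on active rungs occur at rate $O(\theta)$. Since $z>1/2$, we get $H_{ZZ}\ge1-2\theta$, $H_{ZR}\le g_R$ and $H_{RZ}\ge g_R-O(\theta)$. Equation (6), with $\kappa\le1$, yields

$$P_Z-P_R\ge(b-c)(z-y)f_R-O(\theta).$$

Here $z-y\ge1-2y^*>0$ and $f_R\ge\varphi_0-2\theta$. The right side is positive for large $k$. ∎

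**Staying and the leading eight.** We use the labels of ref. 11, Table S1. Write G and B for good and bad, and $g$ for the good fraction. Under Staying, $\dot g=g(p-g)$, so $g=p$ is linearly stable. Under each of the leading eight without errors, $\dot g$ vanishes at $g=1$ with derivative $-1$. With errors, $\dot g=p-1<0$ at $g=1$, so small errors give a linearly stable state just below 1. For Simple-standing and Stern-judging, $\dot g$ is affine and decreasing, so a stable interior state exists at all error rates. These states are regular, because meeting a good recipient can lead to either image.

Under Staying, L1, L3, L4 and L7, a good donor should refuse a bad recipient but remains good after either action. Under L5 and L8, a bad donor should refuse a bad recipient but receives the same image after either action. In these situations $I=0$, so (4) fails.

Under L2 and L6, a donor becomes good exactly when seen to comply. Hence $I=\pm\lambda[V(\mathrm G)-V(\mathrm B)]$. For L6, equation (7) gives $V(\mathrm G)-V(\mathrm B)=b$ for every $m$. By Theorem 3, if $1-\lambda<c/b<\lambda$, the barrier of Stern-judging is given exactly by $y/z=\lambda-c/b$. For L2,

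$$V(\mathrm G)-V(\mathrm B)=\frac{bg+c(1-g)}{1-(1-g)(1-p-q)},$$

and $g\ge zp$ in every stationary state. This difference tends to $b$ as $y$ and the errors tend to zero. So (3) and (4) hold strictly for small $y$ and small errors.

**A norm with three images.** Let the images be G, B and O (outcast), and prescribe help exactly toward G. A donor seen to violate becomes O. An O donor seen to comply becomes B. Any other donor seen to comply is treated as under Staying: the image becomes G if the recipient is G, and is preserved otherwise. This is one of the deterministic three-valued norms considered in ref. 7. As is done for Staying in ref. 11, we consider stationary states with $g>0$.

Put $N=g+q(1-g)$. A resident is seen to violate with probability $\omega_Z=g(1-p)+(1-g)q\le1-p$. For a defector, the probability is $\omega_Y=g(1-q)+(1-g)q\ge\omega_Z$. These are also the outcast fractions of the two strategies. Their good fractions are

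$$g_Z=\frac{gp(1-\omega_Z)}N,\qquad g_Y=\frac{gq(1-\omega_Y)}N\le\frac qp\,g_Z. \tag{S2}$$

If all rivals are defectors, then

$$P_Z-P_R=zb(g_Z-g_Y)-c(zg_Z+yg_Y)\ge\frac{g_Z}p\,[\,z\lambda(b-c)-qc\,].$$

This is positive for $z>qc/(\lambda(b-c))$, which is the threshold of Staying. If $c/b\ge q$, such $z$ satisfy $(1-q)(q+\lambda z)>q$. The equation $g=zg_Z+yg_Y$ then has a solution $g>0$, by the intermediate value theorem.

Now allow arbitrary rivals, with $z\ge1/2$. Equation (7) gives $V(\mathrm G)-V(\mathrm B)=b/N$ and $V(\mathrm B)-V(\mathrm O)=bpg/N$. From $g\ge zg_Z$ and (S2) we get $N\ge p^2/2$, so $g/N\ge1-2q/p^2$. Perceived compliance always leads to B or G, and perceived violation to O. Hence $I\ge\Lambda b$ where help is prescribed and $I\le-\Lambda b$ elsewhere, with $\Lambda=\lambda(p-2q/p)$. If $\Lambda>1-c/b$, equation (8) shows that rivals with $v>0$ earn less than residents whenever

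$$\frac yz<\Lambda-\frac cb. \tag{S3}$$

As errors vanish, $\Lambda\to1$, and (S3) approaches the bound in (5).
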